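# Majority Aggregation and Metrizability

Claude

*Autonomous unpublished manuscript*

On which classes of languages can every team with a successful majority be aggregated into one successful inductive inference machine? We answer this question for exact identification from text. An aggregator exists just in case the class can be identified with the help of an upper bound on the least index of the target. It then needs neither the data nor the programs of the team. An aggregator that remains correct relative to every oracle exists just in case one can learn, in the limit, a reversible translation of the data into measurements of a sequence of real numbers. For Borel classes, aggregators exist relative to all sufficiently strong oracles just in case the class is a countable union of locally closed metrizable subspaces. The reference to oracles cannot be removed from the last two results. We also show that for a fixed team the data may be indispensable, which answers a question of Osherson, Stob, and Weinstein.

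## 1. INTRODUCTION

Suppose that you edit a handbook, and that each entry rests on the advice of three consultants. They study one stream of observations and send you revised theories from time to time. You know that two of them will eventually settle on correct theories. You do not know which two, or when, or whether they will express themselves alike. You would like your entry to settle as well, and to be correct. In which sciences can this be arranged?

Osherson, Stob, and Weinstein (1986), cited below as OSW, posed this *aggregation problem* for machines that identify languages in the limit (Gold, 1967). They solved it for the graphs of total recursive functions. They also showed that over all r.e. languages it is solvable only when more than two thirds of the team succeeds. Their aim was to divide inductive inference into a part specific to the subject matter and a general aggregation procedure, so they were interested in the classes on which such a procedure exists. They compared these classes for different success ratios but did not describe them.

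Later work determined aggregation ratios for other criteria and compared teams with one another (Pitt and Smith, 1988; Jain and Sharma, 1995, 1996; see Ambainis, 2001). It concerns all functions or all languages at once. Here we ask which property of a class of languages makes aggregation possible. For exact identification there are three answers.

1. **Arbitrary aggregators** (Section 4). Majorities can be aggregated just in case the class can be identified from a text together with a bound on the least index. The conjectures of the team then suffice as input. If at most half of the team need succeed, aggregation is possible only when the class is identifiable with no team at all.

2. **Aggregators that relativize** (Section 5). Call an aggregator *robust* if it is correct relative to every oracle. Our main result is that majorities can be robustly aggregated just in case a machine can learn a *chart* for each language of the class. A chart translates the data into approximations of a point of $[0,1]^N$, from which the language can be recovered. This yields the division that OSW sought. The specific part is to learn a chart, and the general part is a single aggregator for real-valued measurements.

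3. **Aggregators on a cone** (Section 6). For Borel classes, uniformity in the oracle need not be assumed. Aggregators exist relative to all sufficiently strong oracles just in case the class is a countable union of locally closed metrizable subspaces.

OSW attribute the difficulty of aggregation to that of recognizing equivalent theories. The third result shows that this is not the only obstacle. On some classes inequivalence is semidecidable, and yet aggregation fails relative to all sufficiently strong oracles. Section 7 takes up the questions that OSW left open.

Several ideas below come from earlier work. Identification from a bound is due to Freivalds and Wiehagen (1979), and was studied for languages by Jain and Sharma (1993). Locking sequences are due to Blum and Blum (1975), and the merging of programs consistent with the data is the amalgamation technique of Case and Smith (1983). De Brecht and Yamamoto (2010) observed that the tell-tale condition of Angluin (1980) says that points are locally closed. Charikar, Pabbaraju, and Tewari (2026) characterize identification by lists, a different relaxation.

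The closest precedent for Section 5 lies outside learning theory. Andrews, Igusa, Miller, and Soskova (2019) proved that "codable" sets have continuous enumeration degree, using the effective Urysohn theorem of Schröder (1998). Our certificates are a uniform variant of codability, and Lemma 5.B follows the same route. The connection with aggregation appears to be new.

## 2. PRELIMINARIES

$N$ is the set of natural numbers and $\#$ is a blank. A *language* is any subset of $N$, and a *domain* is any set of languages. RE is the domain of r.e. languages, and $\mathrm{RE}_{\rm svt}$ is the domain of coded graphs of total recursive functions. A *text for* $L$ is an infinite sequence $t$ over $N\cup\{\#\}$ whose set of numbers, $\mathrm{rng}(t)$, is $L$. Its initial segment of length $s$ is $\bar t_s$, and $\mathrm{lh}(\sigma)$ is the length of a finite sequence $\sigma$. Finite objects are identified with their codes.

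An *oracle* is a function from $N$ to $N$; texts may serve as oracles. The $c$th set r.e. in $A$ is $W^A_c$, and $W^A_{c,s}$ is the finite part enumerated in $s$ steps. A computation of $s$ steps consults its oracle only below $s$. A *machine relative to* $A$ is a partial $A$-recursive function from finite sequences to $N$. It *identifies* $t$ if it is defined on every $\bar t_s$ and converges to some $c$ with $W^A_c=\mathrm{rng}(t)$. When no oracle is mentioned, none is used.

Every machine $\varphi$ has a total *delayed version* $\varphi^\circ$. On $\sigma$ it outputs $\varphi(\bar\sigma_k)$, for the largest $k\le\mathrm{lh}(\sigma)$ such that $\varphi(\bar\sigma_0),\dots,\varphi(\bar\sigma_k)$ all halt within $\mathrm{lh}(\sigma)$ steps. It outputs 0 if there is no such $k$. If $\varphi$ is defined and converges on $t$, then $\varphi^\circ$ has the same limit.

An *enumeration operator* is an r.e. set $\Gamma$ of pairs $(F,x)$ with $F$ finite. We put
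$$\Gamma(Y)=\{x\mid (F,x)\in\Gamma\text{ for some }F\subseteq Y\}.$$
A language *avoids* a family $\mathcal F$ of finite sets if it includes no member of $\mathcal F$. Domains carry the topology with basic open sets $[F]=\{L\mid F\subseteq L\}$, $F$ finite. A subspace is *locally closed* if it is the intersection of an open and a closed set.

A *$d$-sequence* consists of $d$ finite sequences of equal length. Its range is the union of their ranges. Let $S$ be a total function on $d$-sequences. A *lock of $S$ on $L$* is a $d$-sequence $\rho$ with $\mathrm{rng}(\rho)\subseteq L$ such that $S(\rho')=S(\rho)$ for every extension $\rho'$ of $\rho$ with $\mathrm{rng}(\rho')\subseteq L$.

**LEMMA 2.A** (Blum and Blum, 1975).

(i) *If $S$ converges on every $d$-tuple of texts for $L$, then $S$ has a lock on $L$.*

(ii) *Uniformly in $S$, there is a machine that converges on every text for $L$ to the least lock of $S$ on $L$, whenever a lock exists.*

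*Proof.* (i) If there is no lock, alternately extend so as to change the value of $S$, and append the next term of a text for $L$ to every component. This yields texts on which $S$ diverges.

(ii) On $\sigma$, output the least $\rho$ with range included in $\mathrm{rng}(\sigma)$ that has no extension $\rho'$ satisfying $\rho'\le\mathrm{lh}(\sigma)$, $\mathrm{rng}(\rho')\subseteq\mathrm{rng}(\sigma)$, and $S(\rho')\ne S(\rho)$. Each $\rho$ that is not a lock is eventually excluded for good, and each lock is eventually admitted for good. ■

For a total machine $M$, let $M^*$ apply $M$ to the output of the machine in (ii). If $M$ identifies every text for $L$, its value at any lock on $L$ is an index for $L$. Hence $M^*$ converges to one and the same index for $L$ on all texts for $L$.

## 3. AGGREGATION ON A DOMAIN

Throughout, $1\le n\le m$.

**DEFINITION 3.A.** A team of $m$ machines *$[n,m]$-identifies* $t$ just in case all its members are defined on $t$ and at least $n$ of them identify $t$.

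**DEFINITION 3.B.** An *$[n,m]$-aggregator on $\mathcal L$ relative to $A$* is a partial $A$-recursive function $\Theta$ with the following property. If $\mathrm{rng}(t)\in\mathcal L$ and the machines with $A$-indices $i_1,\dots,i_m$ $[n,m]$-identify $t$, then $\lambda\sigma.\Theta(i_1,\dots,i_m,\sigma)$ identifies $t$.

The aggregator is *pure* if its value is computed solely from the conjectures that the members make on the initial segments of $\sigma$.

Without an oracle this is the notion of Section 8 of OSW, applied to the set of all texts for members of $\mathcal L$. The requirement that members be defined is harmless, since an aggregator that sees programs can pass to delayed versions. The "black box" and "hypothesis" aggregators of OSW lie between pure and unrestricted ones.

**DEFINITION 3.C.** An aggregator is *robust* just in case it is a single oracle program that is an $[n,m]$-aggregator on $\mathcal L$ relative to every oracle.

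A robust aggregator must cope with theories whose predictions come from an oracle, and which can therefore be run but not analyzed. The aggregators that OSW construct for total functions and for ratios above $2/3$ are robust.

## 4. AGGREGATION AND BOUNDS ON INDICES

**DEFINITION 4.A.** A *bound learner for $\mathcal L$ relative to $A$* is a total $A$-recursive function $M$ such that $\lambda\sigma.M(b,\sigma)$ identifies every text for $L$ whenever $L\in\mathcal L$ has an $A$-index at most $b$. It is *robust* if one program serves for all $A$.

**PROPOSITION 4.A.** *Let $\mathcal L$ be a domain. Relative to any oracle $A$:*

(i) *If $n/m>2/3$, then $\mathcal L$ has a pure $[n,m]$-aggregator.*

(ii) *If $1/2<n/m\le2/3$, the following are equivalent: $\mathcal L$ has an $[n,m]$-aggregator; $\mathcal L$ has a pure $[n,m]$-aggregator; $\mathcal L$ has a bound learner.*

(iii) *If $n/m\le1/2$, then $\mathcal L$ has an $[n,m]$-aggregator just in case one machine identifies all texts for the $A$-r.e. members of $\mathcal L$.*

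*Parts* (i) *and* (ii) *also hold with every aggregator and bound learner required to be robust.*

Part (i) is Proposition 8.C(i) of OSW and is included for completeness.

*Proof.* We suppress $A$. No construction depends on it, which gives the final assertion. Two devices are used.

First, at stage $s$ order the members of a team by the time of their latest change of conjecture, breaking ties by position. Call the first $q$ the *$q$ steadiest*. If at least $q$ members converge, then the $q$ steadiest are eventually a fixed set of convergent members.

Second, for finite $Z$ let $\mathrm{ag}_s(c,Z)$ be the least $x<s$ on which $W_{c,s}$ and $Z$ differ, or $s$ if there is none. Suppose that $Z_s$ converges pointwise to $L$. Then $\mathrm{ag}_s(c,Z_s)$ tends to infinity if $W_c=L$, and is bounded otherwise.

(i) At least $2n-m>n/2$ of the $n$ steadiest members are eventually correct. Output an index for the set of numbers enumerated by more than half of their conjectures.

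(ii) Suppose that an $[n,m]$-aggregator exists. Divide the $m$ places as evenly as possible among three machines. Any two of them fill at least $\lfloor2m/3\rfloor\ge n$ places, so we obtain a $[2,3]$-aggregator $\Theta$.

We define total machines $M_b$ by recursion on $b$. Let $M_0$ always output 0. For $b>0$, let $K_b$ always output $b$. On $\sigma$ of length $s$, let $R_b$ output $b$ if
$$\mathrm{ag}_s(b,\mathrm{rng}(\sigma))>\mathrm{ag}_s(c,\mathrm{rng}(\sigma))\quad\text{for all }c<b,$$
and output $M_{b-1}(\sigma)$ otherwise. Let $M_b$ be the delayed version of the machine that $\Theta$ forms from $(M_{b-1},K_b,R_b)$.

Let $t$ be a text for $L\in\mathcal L$, where $L$ has an index at most $b$. By induction, one of three cases holds.

- $W_b=L$ and $L$ has a smaller index. Then $M_{b-1}$ and $K_b$ identify $t$.
- $W_b=L$ and $L$ has no smaller index. Then $K_b$ and $R_b$ identify $t$.
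- $W_b\ne L$. Then $M_{b-1}$ identifies $t$, and $R_b$ eventually copies it.

So $M_b$ identifies $t$, and $M(b,\sigma)=M_b(\sigma)$ is a bound learner.

Now let a bound learner be given, and write $M_b=\lambda\sigma.M(b,\sigma)$. Let $t^c$ be a text for $W_c$ that is recursive uniformly in $c$. At stage $s$ the pure aggregator computes:

- $b_s$, the largest current conjecture of the $n$ steadiest members;
- $Z_s$, the set of numbers enumerated within $s$ steps by more than half of the $m$ current conjectures;
- $c_s$, the least $c\le b_s$ that maximizes $\mathrm{ag}_s(c,Z_s)$.

It outputs $M^*_{b_s}(\bar t^{\,c_s}_s)$.

Suppose that the team $[n,m]$-identifies a text for $L\in\mathcal L$. Since $n>m-n$, one of the $n$ steadiest members is eventually correct. Hence $b_s$ converges to a bound $b$ on some index for $L$. Since $n>m/2$, the sets $Z_s$ converge pointwise to $L$. So from some stage on, $c_s$ is among the finitely many indices $c\le b$ for $L$. On all the corresponding texts $t^c$, the machine $M^*_b$ converges to the same index for $L$. The aggregator therefore converges to that index.

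(iii) A machine for the whole domain is an aggregator that ignores its team. Conversely, dividing the places between two machines turns an $[n,m]$-aggregator into a $[1,2]$-aggregator $\Theta$. By the recursion theorem there is a uniform sequence of machines $P_0,P_1,\dots$ such that $P_k$ is the delayed version of the machine that $\Theta$ forms from $(K_k,P_{k+1})$, where $K_k$ always outputs $k$. All the $P_k$ are total.

Let $t$ be a text for $W_k\in\mathcal L$. Then $K_k$ identifies $t$, so $P_k$ does. It follows in turn that $P_{k-1},\dots,P_0$ do. Thus $P_0$ is the required machine. ■

Wherever majorities can be aggregated, the law of Pitt and Smith (1988) for teams of function learners carries over, with their proof.

**COROLLARY 4.A.** *Suppose that $\mathcal L$ has a $[2,3]$-aggregator and $n/m>1/(k+1)$. From any team of $m$ machines one can compute $k$ machines, one of which identifies any given text for a member of $\mathcal L$ that the team $[n,m]$-identifies.*

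*Proof.* For $1\le q\le k$ with $qn\le m$, the $q$th machine gives a bound learner the largest conjecture of the $qn$ steadiest members. If $d$ members converge, take $q=\lfloor d/n\rfloor$. Fewer than $n$ convergent members are then left out, so the bound is valid. ■

## 5. ROBUST AGGREGATION AND METRIZATION

A *measurement* is a triple $(k,p,q)$ with $k\in N$ and rationals $p<q$. For $\xi\in[0,1]^N$, let $B(\xi)$ be the set of measurements with $p<\xi_k<q$.

**DEFINITION 5.A.** A *chart* is a pair $(\Phi,\Psi)$ of enumeration operators. It *fits* $L$ just in case $\Phi(L)=B(\xi)$ and $\Psi(B(\xi))=L$ for some $\xi\in[0,1]^N$.

The languages fitted by one chart form a space homeomorphic to a subspace of $[0,1]^N$. For example, one chart fits all graphs of total functions: it assigns to a graph its characteristic sequence. Each r.e. language is also fitted by a chart of its own, with $\Psi$ constant.

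**DEFINITION 5.B.** A *certificate* is a pair $(\mathcal F,\Gamma)$, where $\mathcal F$ is an r.e. family of finite sets and $\Gamma$ is an enumeration operator. It *certifies* $L$ just in case $L$ avoids $\mathcal F$ and $\Gamma(Y)=L$ for every $Y\supseteq L$ that avoids $\mathcal F$.

Thus every addition to a certified language is either refuted by $\mathcal F$ or corrected by $\Gamma$. We say that a machine *learns charts* (or *certificates*) *on $\mathcal L$* if, on every text for every $L\in\mathcal L$, it converges to a code for a chart that fits $L$ (or a certificate that certifies $L$).

**PROPOSITION 5.A.** *Let $\mathcal L$ be any domain, and let $1/2<n/m\le2/3$. The following are equivalent:*

(a) *$\mathcal L$ has a robust $[n,m]$-aggregator.*

(b) *$\mathcal L$ has a robust pure $[n,m]$-aggregator.*

(c) *Some machine learns certificates on $\mathcal L$.*

(d) *Some machine learns charts on $\mathcal L$.*

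The proof rests on a definition and two lemmas.

**DEFINITION 5.C.** A *selector for* $\mathcal L$ is a total recursive function $S$ on 3-sequences with the following property. Let $t$ be a text for $L\in\mathcal L$, and let $u,w$ be texts of which at least one is for $L$. Then $S$ converges on $(t,u,w)$ to some $e$ with $W_e^{u\oplus w}=L$.

The program $e$ may run the two rival theories $u$ and $w$, but it has no access to the data $t$.

**LEMMA 5.A.** *If $\mathcal L$ has a selector, then some machine learns certificates on $\mathcal L$.*

*Proof.* Let $S$ be a selector and let $L\in\mathcal L$. By Lemma 2.A, a lock of $S$ on $L$ can be found in the limit from any text for $L$. So it suffices to compute a certificate for $L$ from a lock $\rho=(\sigma,\alpha,\beta)$. Put $e=S(\rho)$ and
$$\mathcal F=\{\mathrm{rng}(\rho')\mid\rho'\text{ extends }\rho\text{ and }S(\rho')\ne e\}.$$
For $\alpha'$ extending $\alpha$, let $\beta'$ be $\beta$ padded with blanks to the length of $\alpha'$. Put $(\mathrm{rng}(\alpha'),x)$ into $\Gamma$ whenever program $e$ enumerates $x$ by a computation that consults only $\alpha'$ and $\beta'$.

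Since $\rho$ is a lock, $L$ avoids $\mathcal F$. Let $Y\supseteq L$ avoid $\mathcal F$. Then $S$ has value $e$ on every extension of $\rho$ whose range is included in $Y$. Fix a text $t$ for $L$ that extends $\sigma$.

To see that $L\subseteq\Gamma(Y)$, let $u$ be a text for $L$ extending $\alpha$, and let $w$ be $\beta$ followed by blanks. Then $S$ converges on $(t,u,w)$ to $e$, so $W_e^{u\oplus w}=L$. Each $x\in L$ is enumerated by a finite computation, and hence $x\in\Gamma(L)\subseteq\Gamma(Y)$.

To see that $\Gamma(Y)\subseteq L$, let $x$ enter $\Gamma(Y)$ through some $\alpha'$ with $\mathrm{rng}(\alpha')\subseteq Y$. Now reverse the roles of the theories. Let $u$ be $\alpha'$ followed by blanks, and let $w$ be a text for $L$ extending $\beta'$. All three ranges are included in $Y$, so $S$ again converges to $e$. Since $w$ is a text for $L$, we have $W_e^{u\oplus w}=L$. The computation that enumerates $x$ is valid for this oracle, so $x\in L$. ■

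**LEMMA 5.B.** *From a certificate one can compute a chart that fits every language it certifies.*

*Proof.* Let $X$ be the set of languages certified by $(\mathcal F,\Gamma)$. All sets below are subsets of $X$. An open set is given by an index for an r.e. union of basic sets, and a closed set by an index for its complement. Every step is effective in these indices.

*Step 1: regularity.* For finite $F$, let
$$C_F=\{L\in X\mid L\cup F\text{ avoids }\mathcal F\}.$$
This set is closed and includes $[F]$. If $L\in C_F$, then $\Gamma(F)\subseteq\Gamma(L\cup F)=L$.

Given an open set $U=\bigcup_j[H_j]$, enumerate the finite $F$ for which $\Gamma(F)$ includes some $H_j$. For these $F$ we have $C_F\subseteq U$. The sets $[F]$ cover $U$, because $\Gamma(L)=L$ for $L\in X$. Hence we can write $U=\bigcup_kU_k$ with $U_k\subseteq C_k\subseteq U$, where $U_k$ is open and $C_k$ is closed. At stages where nothing is enumerated, both are taken empty.

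*Step 2: interpolation.* Let $C\subseteq U$, with $C$ closed and $U$ open. Apply Step 1 to $U$, obtaining $U_k,C_k$, and to $X-C$, obtaining $U'_k,C'_k$. Put
$$V=\bigcup_k\Big(U_k-\bigcup_{j\le k}C'_j\Big),\qquad V'=\bigcup_k\Big(U'_k-\bigcup_{j\le k}C_j\Big).$$
These sets are open and disjoint, with $C\subseteq V$ and $X-U\subseteq V'$. So $D=X-V'$ is closed and $C\subseteq V\subseteq D\subseteq U$.

*Step 3: Urysohn functions.* Begin with $D_1=C$ and $V_0=U$, and interpolate repeatedly at midpoints. This gives open $V_r$ and closed $D_r\supseteq V_r$ for dyadic $r\in(0,1)$, with $D_r\subseteq V_{r'}$ whenever $r'<r$. Let
$$f(L)=\sup\{r\in(0,1)\mid L\in V_r\},$$
where $\sup\emptyset=0$. Then $f=1$ on $C$ and $f=0$ outside $U$. For rationals $p\ge0$ and $q\le1$,
$$\{f>p\}=\bigcup_{r>p}V_r,\qquad\{f<q\}=\bigcup_{r<q}(X-D_r),$$
with $r$ ranging over the dyadics in $(0,1)$. Thus the sets $\{p<f<q\}$ are open, effectively in arbitrary rationals $p,q$.

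*Step 4: the chart.* Enumerate $\Gamma$, at most one pair per stage. If $(F,x)$ appears at stage $k$, let $f_k$ be given by Step 3 for $C_F\subseteq[\{x\}]$. Otherwise let $f_k=0$. Put $\xi(L)=(f_k(L))_{k\in N}$. By Step 3 there is an operator $\Phi$ with $\Phi(L)=B(\xi(L))$ for all $L\in X$.

Let $\Psi$ enumerate $x$ on receiving a measurement $(k,p,q)$ with $p\ge0$, where the pair appearing at stage $k$ has second component $x$. If this measurement lies in $B(\xi(L))$, then $f_k(L)>0$, so $x\in L$. Conversely, if $x\in L$, then $(F,x)\in\Gamma$ for some $F\subseteq L$, and the corresponding $f_k(L)$ is 1. Hence $\Psi(B(\xi(L)))=L$. ■

*Proof of Proposition 5.A.* By Proposition 4.A(ii), each of (a) and (b) is equivalent to the existence of a robust bound learner.

Suppose that $M$ is one. There are fixed indices $i,j$ such that, relative to any oracle $u\oplus w$, they enumerate $\mathrm{rng}(u)$ and $\mathrm{rng}(w)$. Put $b=\max(i,j)$. The delayed version of $\lambda\sigma.M^{u\oplus w}(b,\sigma)$ consults only the first $\mathrm{lh}(\sigma)$ terms of $u$ and $w$, so it defines a selector. Lemma 5.A gives (c).

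Now assume (c), with a total machine. We describe a robust bound learner. On $(b,\sigma)$ with $s=\mathrm{lh}(\sigma)$, let $(\mathcal F,\Gamma)$ be the certificate currently conjectured. Retain those $c\le b$ for which $W^A_{c,s}\cup\mathrm{rng}(\sigma)$ avoids the part of $\mathcal F$ enumerated in $s$ steps. Output a canonical $A$-index for
$$\bigcup_{c\text{ retained}}\Gamma(W_c^A).$$
On a text for $L\in\mathcal L$ the certificate stabilizes. The retained indices then stabilize to those $c\le b$ for which $W_c^A\cup L$ avoids $\mathcal F$. For each of these, $\Gamma(W_c^A)\subseteq\Gamma(W_c^A\cup L)=L$. Any index $c\le b$ for $L$ is retained and contributes all of $L$. So the output converges to an index for $L$.

Lemma 5.B shows that (c) implies (d). For the converse, let $(\Phi,\Psi)$ fit $L$, with $\Phi(L)=B(\xi)$. Let $\mathcal F$ consist of the finite $F$ such that $\Phi(F)$ contains two measurements of one coordinate with disjoint intervals. Then $L$ avoids $\mathcal F$. For a set $Z$ of measurements, put
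$$Z^+=\{(k,p',q')\mid p'<p\text{ and }q<q'\text{ for some }(k,p,q)\in Z\},$$
and let $\Gamma(Y)=\Psi(\Phi(Y)^+)$.

Suppose that $Y\supseteq L$ avoids $\mathcal F$ and $(k,p,q)\in\Phi(Y)$. Then $(p,q)$ meets every neighborhood of $\xi_k$, so $p\le\xi_k\le q$. Hence $\Phi(Y)^+=B(\xi)$ and $\Gamma(Y)=L$. Thus $(\mathcal F,\Gamma)$ certifies $L$, and it was computed from the chart. ■

**COROLLARY 5.A.** *Let $\mathcal L\subseteq\mathrm{RE}$. Robust $[n,m]$-aggregators on $\mathcal L$ exist*

(i) *for all $n,m$, if $\mathcal L$ is identifiable;*

(ii) *exactly when $n/m>1/2$, if $\mathcal L$ is not identifiable but charts can be learned on it;*

(iii) *exactly when $n/m>2/3$, otherwise.*

*Proof.* Combine Propositions 4.A and 5.A. A robust aggregator is in particular an aggregator without oracle, and a machine that identifies $\mathcal L$ yields a robust aggregator that ignores its team. ■

The sets enumeration equivalent to some $B(\xi)$ are those of *continuous* degree. Miller (2004) proved that some $B(\xi)$ is not enumeration equivalent to the graph of any total function. Proposition 5.A therefore has the following consequence.

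**COROLLARY 5.B.** *A singleton $\{L\}$ has a robust $[2,3]$-aggregator just in case $L$ has continuous enumeration degree. Hence, for arbitrary domains, points of $[0,1]^N$ cannot be replaced by total functions in Proposition 5.A.*

Robustness cannot be dropped, even for uniformly recursive domains. The next example exploits the fact that an index bounds the complexity of what it describes; compare Hoyrup and Rojas (2017).

**PROPOSITION 5.B.** *Some uniformly recursive domain has a $[2,3]$-aggregator but no robust one. This domain is not identifiable.*

*Proof.* Let $E$ be the set of even numbers. For $x>e+1$, call $(e,x)$ *marked* if, for some $c\le e$, the first even number greater than $2e$ enumerated in $W_c$ is $2x$. For each $e$, at most $e+1$ values of $x$ are marked. Let $L_{e,x}=\{0,2,\dots,2e,2x\}$ if $(e,x)$ is unmarked. If $(e,x)$ is first seen to be marked at stage $s$, let $L_{e,x}$ be this set together with $2s+1$. The domain $\mathcal L$ consisting of $E$ and the $L_{e,x}$ is uniformly recursive.

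Let $M(b,\sigma)$ be a fixed index for $E$ if $\mathrm{rng}(\sigma)$ contains $0,2,\dots,2b$ and no odd number. Otherwise let it be a canonical index for $\mathrm{rng}(\sigma)$. This handles $E$ and the marked languages. An unmarked $L_{e,x}$ has no index at most $e$, so a valid bound satisfies $b\ge e+1$. Since $2(e+1)\notin L_{e,x}$, this language is handled as well. Thus $M$ is a bound learner, and Proposition 4.A(ii) supplies the aggregator.

Suppose that a total machine learns certificates on $\mathcal L$, and take a lock on $E$. Its range is included in some unmarked $L_{e,x}$, which is a proper subset of $E$. The same certificate $(\mathcal F,\Gamma)$ then certifies both languages. This gives $E=\Gamma(E)=L_{e,x}$, a contradiction. So there is no robust aggregator, and by Corollary 5.A(i) the domain is not identifiable. ■

## 6. AGGREGATION ON A CONE

We now allow a different aggregator for each oracle. For Borel domains the resulting condition is purely topological. The game in the proof is a variant of the cone argument of Martin (1968).

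**PROPOSITION 6.A.** *Let $\mathcal L$ be a Borel domain, and let $1/2<n/m\le2/3$. The following are equivalent:*

(a) *For every oracle $B$, the domain $\mathcal L$ has an $[n,m]$-aggregator relative to some $A\ge_TB$.*

(b) *For some oracle $B$, the domain $\mathcal L$ has an $[n,m]$-aggregator relative to every $A\ge_TB$.*

(c) *$\mathcal L$ is a countable union of locally closed metrizable subspaces.*

*Proof.* Plainly (b) implies (a).

Assume (a), and consider the following game. Player I first names an oracle program $e$. The players then alternate, I producing the values of an oracle $X$ and II producing the terms of two texts $u,w$. Let $\varphi$ be the machine computed by $e$ relative to $X\oplus u\oplus w$. Player I wins if $\varphi$ is total and, for each $L\in\mathcal L\cap\{\mathrm{rng}(u),\mathrm{rng}(w)\}$, the least lock of $\varphi$ on $L$ exists and $\varphi$ maps it to an $(X\oplus u\oplus w)$-index for $L$. This condition is Borel, so the game is determined (Martin, 1975).

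Suppose that II has a winning strategy $\tau$. By (a) and Proposition 4.A(ii), there is a bound learner $M^A$ for some $A\ge_T\tau$. If I plays $e$ and then $X=A$, the replies $u,w$ are $A$-recursive uniformly in $e$. So a recursive function $b(e)$ bounds $A$-indices for their ranges. By the recursion theorem, choose $e$ so that on $\sigma$ it computes $M^X(b(e),\sigma)$ and translates the result into an $(X\oplus u\oplus w)$-index. Player I wins this play, a contradiction.

So I has a winning strategy $\tau$. It fixes $e$ and computes $X$ from $\tau\oplus u\oplus w$. For all $u,w$, the machine $\varphi^*$ identifies every text for a member of $\mathcal L\cap\{\mathrm{rng}(u),\mathrm{rng}(w)\}$. Delaying it and translating its indices yields a selector relative to $\tau$. By Lemma 5.A relativized to $\tau$, some total machine $P$ learns certificates on $\mathcal L$, where both the machine and the certificates use $\tau$.

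For each finite sequence $\sigma$, put
$$X_\sigma=\{L\in\mathcal L\mid\sigma\text{ is a lock of }P\text{ on }L\}.$$
These sets cover $\mathcal L$. Each is locally closed: $\mathrm{rng}(\sigma)\subseteq L$ is an open condition on $L$, and the absence of an extension that changes the value of $P$ is a closed one. The single certificate $P(\sigma)$ certifies every member of $X_\sigma$. By Lemma 5.B relativized to $\tau$, the space $X_\sigma$ embeds in $[0,1]^N$. This proves (c).

Finally, assume (c). After splitting the pieces, we may suppose that $\mathcal L=\bigcup_kX_k$, where $X_k$ is metrizable and closed in $\mathcal L\cap[D_k]$ for some finite $D_k$. Let $\mathcal F_k$ consist of the finite sets included in no member of $X_k$. A language $L\in\mathcal L$ belongs to $X_k$ just in case it includes $D_k$ and avoids $\mathcal F_k$. Moreover, for $L\in X_k$ and finite $F$, the set $L\cup F$ avoids $\mathcal F_k$ just in case $L$ lies in the closure of $[F]\cap X_k$.

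Put $(F,x)$ into $\Gamma_k$ if the closure of $[F]\cap X_k$ in $X_k$ is included in $[\{x\}]$. Let $L\in X_k$. Regularity of $X_k$ gives $L\subseteq\Gamma_k(L)$. The preceding observation gives $\Gamma_k(Y)\subseteq L$ whenever $Y\supseteq L$ avoids $\mathcal F_k$. So $(\mathcal F_k,\Gamma_k)$ certifies $L$.

Let $B$ code all the $D_k$, $\mathcal F_k$, and $\Gamma_k$. On $\sigma$, conjecture $(\mathcal F_k,\Gamma_k)$ for the least $k\le\mathrm{lh}(\sigma)$ such that $\mathrm{rng}(\sigma)$ includes $D_k$ and avoids $\mathcal F_k$. Output 0 if there is no such $k$. This machine learns certificates on $\mathcal L$ relative to $B$. The proof of Proposition 5.A then gives a bound learner, and so an aggregator, relative to every $A\ge_TB$. ■

Say that $\mathcal L$ is *aggregable on a cone* if these conditions hold. A *tell-tale* for $L\in\mathcal L$ is a finite $D\subseteq L$ such that no $L'\in\mathcal L$ satisfies $D\subseteq L'\subsetneq L$. Let $\mathcal L^N$ be the domain of all sets $\{\langle k,x\rangle\mid x\in L_k\}$ with each $L_k\in\mathcal L$.

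**COROLLARY 6.A.**

(i) *A countable domain is aggregable on a cone just in case each of its members has a tell-tale.*

(ii) *For nonempty Borel $\mathcal L$, the domain $\mathcal L^N$ is aggregable on a cone just in case $\mathcal L$ is metrizable.*

*Proof.* (i) A language has a tell-tale just in case its singleton is locally closed in $\mathcal L$. Singletons are metrizable, and every point of a locally closed metrizable subspace is locally closed.

(ii) The topology of $\mathcal L^N$ is the product topology, so it is metrizable if $\mathcal L$ is. For the converse, suppose that $\mathcal L^N$ is covered as in Proposition 6.A(c). Give it the finer topology in which each factor is discrete. This topology is completely metrizable, and the pieces are $F_\sigma$ in it. By the Baire category theorem, some piece contains all sequences with a given finite beginning. In the original topology that piece includes a copy of $\mathcal L$. ■

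For an example, topologize the rationals by the rational open intervals together with the complement of $\{1,\frac12,\frac13,\dots\}$. This space is not regular at 0. Represent each point by the set of codes of the generating sets that contain it, and let $\mathcal L$ be the resulting domain.

Two members of $\mathcal L^N$ differ just in case they list disjoint intervals in some coordinate. So inequivalence of theories for this domain is semidecidable. Nevertheless, by Proposition 6.A and Corollary 6.A(ii), it has no $[2,3]$-aggregator relative to any sufficiently strong oracle.

## 7. PURE AND RECENT AGGREGATION

No oracles are used in this section. Proposition 4.A shows that an aggregator serving all teams on a domain has no need of the data. OSW also consider aggregators that serve only a given set of teams, on all texts for r.e. languages. At the end of their Section 4 they ask whether the data add power in that setting. They ask this both for exact identification (INT) and for identification up to finitely many errors (FINT). A single team settles both questions.

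**PROPOSITION 7.A.** *For each odd $m\ge3$ there is a team of $m$ total machines with the following properties, for INT and for FINT alike. One machine identifies every text that a majority of the team identifies, but no pure aggregator does so. Hence, in the notation of OSW, $[\mathrm{pure},\mathcal C,\mathcal T_{\rm RE}]^m$ is properly included in $[\mathrm{hypothesis},\mathcal C,\mathcal T_{\rm RE}]^m$ for both criteria $\mathcal C$.*

*Proof.* By Lemma 4.A of OSW and the proof of their Proposition 4.A, there are a domain $\mathcal P\subseteq\mathrm{RE}$ and total machines $\psi_1,\psi_2,\psi_3$ with two properties. Every text for a member of $\mathcal P$ is identified by at least two of the $\psi_r$. No machine FINT-identifies all these texts.

Let $\hat L$ consist of the odd numbers and the doubles of members of $L$. Given a text $d$ and a sequence $y$ of numbers, let $t(d,y)$ have the terms
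$$2d_k\ (\text{or }\#\text{ if }d_k=\#),\qquad 2k+1,\qquad 2y_k+1$$
at positions $3k$, $3k+1$, $3k+2$. If $d$ is a text for $L$, then $t(d,y)$ is a text for $\hat L$. Call it *authentic* if, for all $k\ge1$,
$$\mathrm{rng}(\bar d_k)\subseteq W_{y_0,y_k}\quad\text{and}\quad W_{y_0,k}\subseteq\mathrm{rng}(\bar d_{y_k}).$$
Authenticity implies $W_{y_0}=L$. Every text $d$ for an r.e. set admits some $y$ that makes $t(d,y)$ authentic. If a text is not an authentic text of this form, a recursive test reveals this on all sufficiently long initial segments.

Define $\chi_r$ as follows. If $\sigma$ fails the test, output $\mathrm{lh}(\sigma)$. Otherwise apply $\psi_r$ to the part of $d$ contained in $\sigma$, obtaining $c$, and output a canonical index for $\hat W_c$. Divide the $m$ places evenly among $\chi_1,\chi_2,\chi_3$, so that any two of them hold a majority.

The team converges only on authentic texts. All of these are identified by the machine that reads $y_0$ and conjectures $\hat W_{y_0}$.

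Suppose that a pure aggregator for the team exists, under either criterion. Let $d$ be a text for $L\in\mathcal P$. A majority of the team exactly identifies each authentic $t(d,y)$, and its conjectures on that text can be computed from $d$ alone. Feed them to the aggregator, and replace each output $e$ by a canonical index for $\{x\mid2x\in W_e\}$. The result FINT-identifies $d$, contrary to the choice of $\mathcal P$. ■

Call an aggregator *recent* if it sees the data and only the current conjectures of the team. The last sentence of Section 5 of OSW leaves open a question about $\mathrm{RE}_{\rm svt}$. As printed, that question is answered by their Proposition 4.C, and the context indicates that recent aggregators are meant. For these the answer is negative. The condition that emerges is the bound-independent identification studied by Jain and Sharma (1993).

**PROPOSITION 7.B.** *Let $\mathcal L\subseteq\mathrm{RE}$, and let $m\ge3$ be odd.*

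(i) *$\mathcal L$ has a recent $[(m+1)/2,m]$-aggregator just in case it has a bound learner whose limit on each text for a member of $\mathcal L$ is the same for all valid bounds.*

(ii) *$\mathrm{RE}_{\rm svt}$ has no such aggregator.*

*Proof.* (i) Given such a learner, supply it with the median of the current conjectures. Eventually the median ranges over finitely many valid bounds, so the output converges correctly.

Conversely, let $\Theta$ be a recent aggregator, and fix a text for $L\in\mathcal L$. For an $m$-tuple $\mathbf c$ of indices for $L$, let $h(\mathbf c)$ be the limit of $\Theta$ when the team constantly conjectures $\mathbf c$. Suppose that $\mathbf c$ and $\mathbf c'$ differ in one place. A team that alternates between them still has a successful majority, so $h(\mathbf c)=h(\mathbf c')$. Thus $h$ is constant.

On $(b,\sigma)$, choose $c\le b$ to maximize $\mathrm{ag}_{\mathrm{lh}(\sigma)}(c,\mathrm{rng}(\sigma))$, and apply the delayed version of $\Theta(c,\dots,c,\cdot)$ to $\sigma$. For every valid $b$, the limit is the constant value of $h$.

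(ii) We use the known fact that programs for total functions cannot be standardized in the limit, and include a proof. Suppose that a learner as in (i) exists. Given a program $i$, run the learner on the graph of $\varphi_i$ in its natural order, with an index for that graph as the bound. This yields a total recursive array $s_k(i)$ with the following property. If $\varphi_i$ is total, then $s(i)=\lim_ks_k(i)$ exists, is an index for the graph of $\varphi_i$, and depends only on that function.

By the recursion theorem, define $\varphi_e$ in rounds. A round begins by appending 0 to the finite segment defined so far. Let $g$ be a program for this segment followed by zeros, and let $v$ be the current value of $s_k(e)$. The round ends at the first later stage $k$ with $s_k(e)\ne v$. Until then, act as follows at stage $k$, where $x$ is the least argument not yet defined.

- If some $\langle x,y\rangle$ lies in $W_{v,k}$, put $\varphi_e(x)=y+1$, and append 0 at every remaining stage of the round.
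- Otherwise, append 0 if $s_k(g)\ne v$, and wait if $s_k(g)=v$.

Suppose that a round never ends. If the first clause is used, then $\varphi_e$ is total and $s(e)=v$ is not an index for its graph, which is impossible. So the first clause is never used. If $s(g)=v$, we eventually wait forever at some $x$, although $W_v$ is the graph of a total function. If $s(g)\ne v$, then $\varphi_e=\varphi_g$ although $s(e)\ne s(g)$. Both cases are contradictory.

Hence every round ends. But then $\varphi_e$ is total and $s_k(e)$ diverges, which is again a contradiction. ■

## 8. CONCLUDING REMARKS

For robust aggregators on domains of r.e. languages, the three possible thresholds have a geometric meaning. Any positive ratio suffices when the language itself can be learned. A majority suffices when real coordinates for the language can be learned. In all remaining cases more than two thirds of the team must succeed.

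Our characterizations concern exact identification, and we do not have their analogues for FINT. We also do not know whether Corollary 5.B has a counterpart within RE, that is, a domain of r.e. languages on which charts can be learned but reversible translations into total functions cannot.
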